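\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent\textbf{Proof}\ }{\hfill$\blacksquare$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\rd}[1]{\lfloor #1\rfloor}

\title{Dynamical limit shapes for Young diagrams under\\
monotone local updates with independent pausing times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random Young diagrams in which every diagonal carries its own renewal clock.
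When a clock rings, a box is added or removed with a probability that is a monotone Lipschitz
function of the logarithm of a ratio of hook products. The heat-bath and Metropolis dynamics of
the Poissonized Plancherel measure, and of all its $\beta$-deformations, are examples.
If the pausing time has a density and a moment of order greater than two, we prove that the
rescaled profile converges to the unique viscosity solution of a nonlocal Hamilton--Jacobi equation.
No exact solvability is used, and the Hamiltonian is obtained as a limit rather than by a formula.
Under detailed balance, the logarithmic energy is nonincreasing and every solution tends to the
Vershik--Kerov--Logan--Shepp curve. Under detailed balance and for pausing times with a density
and a power tail of index $\alpha>1$, a diagram of linear size $N$ relaxes on the time scale
$N^{\max\{1,1/(\alpha-1)\}+o(1)}$. Anomalous scaling thus begins below index two,
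whereas for a single global clock it begins below index one.
\end{abstract}

\section{Introduction}

A Young diagram with $n$ boxes, drawn from the Plancherel measure $(\dim\lambda)^2/n!$, has a
deterministic shape as $n\to\infty$ \cite{VK,LS}. To state this, identify a diagram $\lambda$
with its profile, the piecewise linear function such that $(\lambda(x)-|x|)/2$ is the number of
boxes of content $x\in\Z$, and put $[\lambda]^N(x)=\lambda(Nx)/N$. Let $\D$ be the set of
$1$-Lipschitz functions on $\R$ equal to $|x|$ outside a bounded interval, the smallest of which
is called the support. Write $\|\cdot\|$ for the uniform norm. Then $[\lambda]^{\sqrt n}$ converges
uniformly, in probability, to
\[
\varOmega(x)=\begin{cases}\frac2\pi\bigl(x\arcsin\frac x2+\sqrt{4-x^2}\bigr),&|x|\le2,\\
|x|,&|x|>2,\end{cases}
\]
the minimizer on $\D$ of the logarithmic energy
\[
\Theta(\omega)=1+\frac12\iint_{\{x>y\}}(1-\omega'(x))(1+\omega'(y))\log(x-y)\,dx\,dy .
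\]

The dynamical problem is to describe how another shape relaxes to $\varOmega$.
For the uniform ensembles the corresponding problem was solved by Funaki and Sasada \cite{FS},
who add and remove boxes locally. For the Plancherel ensemble, Hora \cite{Ho15} used the
restriction-induction chain, which is diagonalized by the irreducible characters, and described
the evolution by free probability. In \cite{Ho19} he drove this chain by one renewal clock.
Under a regularity condition, only the mean pausing time survives in the limit, while stable
pausing times without a mean produce anomalous scaling. That paper ends by asking for an
equation for the profile itself, and whether $\Theta$ decreases in time.

The purpose of this paper is to treat these three matters (the equation, the energy and the
pausing times) for local dynamics of the Plancherel ensemble, such as the heat-bath dynamics.
Each diagonal now has its own clock and the number of boxes is not conserved. Characters no longer
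give closed equations. Moreover, each update depends on the whole diagram through a logarithmic
interaction, and this dependence persists in the limit.

Let us define the dynamics. Throughout, $\psi$ is a probability on $(0,\infty)$ \emph{having a
density}, $\tau$ has law $\psi$, and $m=\EE\tau\le\infty$. Each site $x\in\Z$ has a clock ringing
at the partial sums of independent copies of $\tau$. Each ring has a mark $U$, uniform on $[0,1]$.
All clocks and marks are independent. We also fix a \emph{rule}, namely Lipschitz functions
\begin{equation}\label{rule}
a,b:\R\to[0,1],\qquad a\text{ nondecreasing},\quad b\text{ nonincreasing},\quad a+b\le1 .
\end{equation}
Let $N\in\mathbb N$. If $\mu$ arises from $\lambda$ by adding a box of content $x$, then $x$ is a
valley of $\lambda$ and a peak of $\mu$, and we set
\begin{equation}\label{field}
V_N(\lambda,x)=V_N(\mu,x)=\log\frac{N\dim\mu}{|\mu|\dim\lambda}.
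\end{equation}
At a ring of $x$, a valley at $x$ becomes a peak if $U<a(V_N)$, and a peak at $x$ becomes a valley
if $U\ge1-b(V_N)$. Otherwise nothing happens. This defines a process $(\lambda^N_s)_{s\ge0}$,
in general not Markovian. We always assume that the initial diagrams are deterministic and that
\begin{equation}\label{init}
\|[\lambda^N_0]^N-\omega_0\|\longrightarrow0\qquad\text{for some }\omega_0\in\D .
\end{equation}
If $m<\infty$, time $s=tN$ corresponds to an order of $N^2$ rings on the support.
This is the scaling of \cite{Ho15,Ho19} with $n=N^2$.

We say that the rule satisfies \emph{detailed balance} if, for some $\beta>0$,
\begin{equation}\label{db}
a(v)=e^{\beta v}b(v)>0,\qquad v\in\R .
\end{equation}
Every update is then reversible for the weight
$w_N(\lambda)=(N^{|\lambda|}\dim\lambda/|\lambda|!)^\beta$. For $\beta=2$ this is, up to
normalization, the Poissonized Plancherel measure with mean size $N^2$. Examples are the heat-bath
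rule $a(v)=1-b(v)=1/(1+e^{-\beta v})$ and the Metropolis rule
$a(v)=b(-v)=\frac12\min\{1,e^{\beta v}\}$.

Put $\Delta_rf(x)=\frac12(f(x+r)+f(x-r))-f(x)$. The macroscopic counterpart of \eqref{field} is
\[
\cE[\omega](x)=\int_0^\infty\frac{\Delta_r\omega(x)-(r-1)_+}{r^2}\,dr .
\]
For regular $\omega$ it equals $-\frac12\int\log|x-y|\,\omega''(y)\,dy$, the logarithm of the modulus
of the Stieltjes transform of the transition measure of $\omega$. Our limit equation is
\begin{equation}\label{pde}
\partial_t\omega_t(x)=H\bigl(\partial_x\omega_t(x),\,\cE[\omega_t](x)\bigr),
\end{equation}
where $H$ is bounded and is nondecreasing in its second variable.

\begin{definition}
A solution of \eqref{pde} is a Lipschitz function $\omega_t(x)$ on $[0,\infty)\times\R$, with
$\omega_t\in\D$ and supports bounded on bounded time intervals, having the following property.
If $\varphi$ is $C^2$ and $\omega-\varphi$ has a local maximum at $(t,x)$ with $t>0$, then
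$\partial_t\varphi\le H(\partial_x\varphi,\cE[\omega_t](x))$ there. At a local minimum the
opposite inequality holds.
\end{definition}
This is the notion of viscosity solution. At such a point $|\partial_x\varphi|\le1$ and
$\cE[\omega_t](x)$ exists in $[-\infty,\infty]$. We define $H(p,\pm\infty)$ by monotonicity.

\begin{theorem}\label{th1}
Assume \eqref{rule}, and $\EE\tau^\kappa<\infty$ for some $\kappa>2$. There is a bounded, uniformly
continuous function $H$ on $[-1,1]\times\R$, determined by $(a,b,\psi)$, nondecreasing in its
second variable and with $H(\pm1,\cdot)=0$, for which the following holds. For every
$\omega_0\in\D$, equation \eqref{pde} has a unique solution starting from $\omega_0$, and under
\eqref{init}
\[
\sup_{0\le t\le\bar t}\bigl\|[\lambda^N_{tN}]^N-\omega_t\bigr\|\longrightarrow0
\quad\text{in probability, for every }\bar t<\infty .
\]
\end{theorem}

The number $H(p,L)$ is the asymptotic speed of a straight interface of slope $p$ in an external
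field $L$. Theorem~\ref{th1} alone does not exclude that the interface is pinned, so that this
speed vanishes for some $L\ne0$. The second result excludes pinning for every $\beta$.

\begin{theorem}\label{th2}
In addition to the assumptions of Theorem~\ref{th1}, assume \eqref{db}.

{\rm(i)} For $|p|<1$ we have $H(p,0)=0$, and $L\,H(p,L)>0$ whenever $L\neq0$.

{\rm(ii)} The energy $\Theta(\omega_t)$ is nonincreasing on $[0,\infty)$.

{\rm(iii)} We have $\|\omega_t-\varOmega\|\to0$ as $t\to\infty$, and for every $\eta>0$
\[
\lim_{N\to\infty}\ \sup_{t\ge0}\ \PP\bigl(\|[\lambda^N_{tN}]^N-\omega_t\|>\eta\bigr)=0 .
\]

{\rm(iv)} For a fixed rule, $H$ is not determined by $m$. Indeed, $\sup|H|$ is positive, but can
be made arbitrarily small by a choice of $\psi$ with $m=1$.
\end{theorem}

The third result identifies the exponent of the relaxation time for power tails.

\begin{theorem}\label{th3}
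Assume \eqref{rule}, \eqref{init} and \eqref{db}. Suppose that $s^\alpha\PP(\tau>s)$ is bounded
away from $0$ and $\infty$ for $s\ge1$, where $\alpha>0$. For $\alpha>1$ put
$z=\max\{1,1/(\alpha-1)\}$. Let $s_N\to\infty$. Then $[\lambda^N_{s_N}]^N$ converges uniformly,
in probability,

{\rm(i)} to $\omega_0$, if $\alpha>1$ and $s_N=o(N^z)$;

{\rm(ii)} to $\varOmega$, if $\alpha>1$ and $s_N\ge N^{z+\eta}$ for some $\eta>0$;

{\rm(iii)} to $\omega_0$, if $\alpha=1$ and $\log s_N=o(\sqrt N)$, or if $\alpha<1$ and
$\log s_N=o(N)$.
\end{theorem}

In particular, the one-sided stable laws, which slow the walk of \cite{Ho19} by a power of $N$,
freeze our diagrams on every subexponential time scale.

Let us compare with earlier work. The hydrodynamic limits known to us for Plancherel-type measures
and lattice log-gases concern special transition rates that satisfy algebraic identities.
Besides \cite{Ho15,Ho19}, these include the Plancherel growth process \cite{Ke}, the models of
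Huang \cite{Hu} and Gorin--Huang \cite{GH}, and the maximal entropy exclusion process \cite{Of}.
See also \cite{BO} for determinantal dynamics. Zahra, Dubail and Sch\"utz \cite{ZDS} proposed an
explicit equation of the type \eqref{pde}, written for the slope, for a free-fermion exclusion
process. Our theorems apply to all rules \eqref{rule}, at the price that $H$ is not explicit.

Monotonicity has long replaced solvability for short-range Markovian models \cite{Re,BGRS}, and
equations like \eqref{pde} arise in the periodic homogenization of deterministic dislocation
dynamics \cite{FIM}. We borrow three ideas: deducing convergence of a planar speed from its
concentration \cite{AC}, passing from a monotone scheme to a viscosity solution \cite{BS}, and
moving a barrier by means of local equilibration \cite{CMT}. The main new steps are a comparison
estimate for the logarithmic interaction with renewal clocks (Proposition~\ref{comp}) and a
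multiscale proof that there is no pinning (Proposition~\ref{lift}).

Section~2 states three propositions and derives the theorems from them. The propositions are
proved in Section~3. The Appendix contains the facts on hook products and renewal processes
that we use.

\section{Proofs of Theorems}

A \emph{path} is a function $h:\Z\to\Z$ with $|h(x+1)-h(x)|=1$ and $h(0)$ even. For a real function
$f$, let $\rd f(x)$ be the largest integer that has the parity of $x$ and does not exceed $f(x)$.
If $f$ is $1$-Lipschitz, then $\rd f$ is a path and $f-2<\rd f\le f$. Set
\[
K(r)=\log\frac{r^2}{r^2-1},\qquad \cK_0f=\sum_{r\ge2}K(r)\Delta_rf,\qquad
\cK f=\sum_{r\ge2}K(r)(\Delta_rf-\Delta_1f).
\]
We have $\sum_{r\ge2}K(r)=\log2$ and $\sum_{r>R}K(r)\le1/R$ for $R\in\mathbb N$.
Both operators annihilate affine functions, and $\cK f(x)$ does not involve $f(x)$.
Fix a smooth $\chi:\R\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ outside $(-1,1)$.
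Splitting the sums at $r=W$ gives
\begin{equation}\label{cut}
|\cK\chi(\cdot/W)|+|\cK_0\chi(\cdot/W)|\le C/W,\qquad W\ge1 .
\end{equation}
Here and below, $C$ and $c$ are positive constants that may change from line to line.

It is shown in the Appendix that \eqref{field} is given by the formula
\begin{equation}\label{VN}
V_N(f,x)=\sum_{r\ge2}K(r)\bigl(\Delta_rf(x)-\Delta_1f(x)-(r-N)_+\bigr),
\end{equation}
which makes sense whenever $f-|x|$ is bounded. Since $K(r)=r^{-2}+O(r^{-4})$, this is essentially a
Riemann sum. If $F$ is piecewise Lipschitz, $F-|x|$ is bounded, and $F$ is $C^2$ near a compact
interval, then uniformly for $x/N$ in that interval
\begin{equation}\label{riem}
V_N\bigl(NF(\cdot/N),x\bigr)-\cE[F](x/N)\longrightarrow0 .
\end{equation}

By a \emph{field} we mean a function $V(f,x)$, defined for the bounded perturbations $f$ of some
function, such that $V(f+u,x)=V(f,x)+\cK u(x)$ for bounded $u$. Examples are $V_N$ and, for bounded
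perturbations of affine functions, $L+\cK f(x)$ with $L\in\R$. A \emph{process} is specified by a
field, a set of active sites, and an initial time and path. It follows the rule of Section~1 at
active sites, and the other sites are frozen. Active sets are finite, except for $\lambda^N$.
All processes use the same clocks and marks.

\begin{lemma}\label{one}
Update two paths $h,g$ at $x$ with the same mark and with field values $v,v'$. Put $D=h-g$ and
$\bar D=\max\{D(x-1),D(x),D(x+1)\}$. The new value of $D(x)$ is at most $\bar D+2$. It can exceed
$\bar D$ only if $D(x-1)=D(x+1)=\bar D$ and $v>v'$, and it does so with probability at most
$C(v-v')_+$.
\end{lemma}
\begin{proof}
The new value is even and at most $D(x\pm1)+2$. If it exceeds $\bar D$, then $D(x\pm1)=\bar D$,
$h$ ends with a peak at $x$, and $g$ ends with a valley. A valley ends as a peak when $U<a$, and a
peak does so when $U<1-b$. Since $D(x)\le\bar D$, we did not start from a peak of $h$ and a valley
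of $g$. As $a\le1-b$, it follows that $q(v')\le U<q(v)$, where $q\in\{a,1-b\}$ is the threshold
used by $g$. This function is nondecreasing and Lipschitz.
\end{proof}

If $D(x\pm1)=\sup D$, then $\cK D(x)\le0$. Hence, for two processes with the same field and active set,
\begin{equation}\label{contr}
\sup(h_s-g_s)\ \text{ and }\ \|h_s-g_s\|\ \text{ are nonincreasing in }s .
\end{equation}
The first assertion persists if the field of $h$ is lowered by a constant.

The clocks of Section~1 are called \emph{ordinary}. When $m<\infty$ we also use stationary renewal
clocks. The next lemma is proved in the Appendix.

\begin{lemma}\label{clock}
{\rm(i)} For either kind of clocks and every $q>0$ there is $C_q$ with the following property.
For any sites $x_1,\dots,x_k$ and any $s,T\geq 0$, the expected number of sequences
$s<u_1<\dots<u_k\le s+T$ in which each $u_i$ is a ring of $x_i$ is at most $q^ke^{C_qT}$.

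{\rm(ii)} Let $\EE\tau^\kappa<\infty$ with $\kappa>1$. After time $S$, an ordinary clock is within
total variation distance $CS^{1-\kappa}$ of a stationary one. For a stationary clock, the joint law
of the parts before $s$ and after $s+S$ is within $CS^{1-\kappa}$ of the product of their laws.
\end{lemma}

Taking $q=1/e$ and equal sites, we find a constant $c_*$ such that
\begin{equation}\label{rings}
\PP\bigl(\text{a given site rings more than $c_*T/2$ times in }(s,s+T]\bigr)\le e^{-T}.
\end{equation}
Otherwise the height at that site moves by at most $c_*T$. A diagram can spread only through
successive rings at consecutive sites. So its support grows by at most $c_*T$ on each side during
$[0,T]$, $T\ge1$, with probability at least $1-2e^{-T}$. Thus $\lambda^N$ is well defined, and on a
bounded time interval it a.s.\ coincides with the process with active set $[-R,R]$ for all large $R$.
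By \eqref{contr} we may and do assume that $\lambda_0^N=\rd{N\omega_0(\cdot/N)}$.

For $|p|\le1$, the \emph{reference process} $g$ at $(x_0,s)$ has field $L+\cK g$ and active set
$\{|x-x_0|\le W\}$, and starts at time $s$ from $\rd{x_0+p(\cdot-x_0)}$. Its speed is
\[
X_{p,L}(x_0,s;T,W)=\bigl(g_{s+T}(x_0)-g_s(x_0)\bigr)/T .
\]
For stationary clocks the law of the speed does not depend on $(x_0,s)$. We omit $(x_0,s)$ when it
is $(0,0)$. The first proposition says that a nearly straight piece of any process moves at nearly
this speed.

\begin{proposition}\label{comp}
There is $C$, depending only on $(a,b,\psi)$, such that the following holds for either kind of
clocks. Let $0<\delta\le e^{-4}$, $T\ge1$ and $W\ge T/\delta$. Let $h$ be a process with field $V$,
started from a deterministic path no later than time $s$, whose finite active set $B$ contains
$\{|x-x_0|\le T/\delta\}$. Outside an event of probability at most $(|B|+2W+3)e^{-T}$, we have
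\[
h_{s+T}(x_0)\le f(x_0)+T\,X_{p,L}(x_0,s;T,W)+\frac{CT}{\log(1/\delta)}+3
\]
for every $f\ge h_s$ such that $f-h_s$ is bounded and
\begin{equation}\label{flat}
|f(x+1)-f(x)-p|\le\delta,\quad V(f,x)\le L+\delta\qquad(|x-x_0|\le2T/\delta).
\end{equation}
The corresponding lower bound holds for $f\le h_s$ with $V(f,x)\ge L-\delta$.
\end{proposition}

\begin{proposition}\label{speed}
Let $\EE\tau^\kappa<\infty$ with $\kappa>2$, and let the clocks be stationary. There is a function
$H$ such that $X_{p,L}(T,W)\to H(p,L)$ in probability whenever $T\to\infty$, $W/T\to\infty$ and
$W\le T^2$. It is bounded, uniformly continuous, nondecreasing in $L$, and zero for $p=\pm1$.
\end{proposition}

\begin{proposition}\label{lift}
Assume \eqref{db}, and $\EE\tau^\kappa<\infty$ with $\kappa>1$.

{\rm(i)} If $\kappa>2$, then $L\,H(p,L)>0$ for $|p|<1$ and $L\ne0$.

{\rm(ii)} Let $\zeta\ge1$, $\zeta>1/(\kappa-1)$ and $M>0$. Let $F$ be Lipschitz with $F-|x|$ bounded.
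Suppose that $F$ is $C^2$ near a compact interval $J_0$, on which $|F'|<1$ and $\cE[F]>0$.
There are $t_0$ and $\eta_N\to0$ such that, for each $S\ge2t_0N^\zeta$, the following holds outside
an event of probability at most $\eta_N$. If for all $s\in[S-t_0N^\zeta,S]$
\[
[\lambda^N_s]^N\ge F-M\ \text{ on }J_0,\qquad[\lambda^N_s]^N\ge F\ \text{ off }J_0,
\]
then $[\lambda^N_S]^N\ge F-\eta_N$. If instead $\cE[F]<0$ on $J_0$, the same holds with the upper
bounds $F+M$, $F$ and $F+\eta_N$.
\end{proposition}

\subsection{Proof of Theorem~\ref{th1}}

We begin with uniqueness. Suppose that two solutions $\omega,\tilde\omega$ have the same initial
value and that $\omega>\tilde\omega$ at some point before time $\bar t$. For small $\eta>0$, the
supremum of
\[
\omega_t(x)-\tilde\omega_s(y)-\frac{(x-y)^2+(t-s)^2}{2\varepsilon}-\frac\eta{\bar t-t},
\qquad 0\le t<\bar t,\quad s\ge0,
\]
is bounded below by a positive constant independent of $\varepsilon$. By the Lipschitz property,
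the expression is at most $C\varepsilon$ if $t=0$, if $s=0$, or if $x$ lies outside both supports
at time $t$. For small $\varepsilon$ it therefore has a maximum with $t,s>0$. Shifting $x$ and $y$
together by $\pm r$ gives $\Delta_r\omega_t(x)\le\Delta_r\tilde\omega_s(y)$, so
$\cE[\omega_t](x)\le\cE[\tilde\omega_s](y)$. With $p=(x-y)/\varepsilon$, the definition of a
solution gives the contradiction
\[
0<\eta(\bar t-t)^{-2}\le H(p,\cE[\omega_t](x))-H(p,\cE[\tilde\omega_s](y))\le0 .
\]

We next prove existence and convergence together. We may restrict the active set to $[-N^2,N^2]$.
For rational $t\ge0$ and $\eta>0$, the following events have probability tending to $1$:
no height moves by more than $c_*\eta N$ during $[tN,(t+\eta)N]$, and the support grows by at most
$c_*\eta N$ on each side during $[0,\eta N]$. Now let $t,\eta>0$, $\delta\le e^{-4}$ and $x,p,L$ be
rational, and take
\[
s=tN,\qquad T=\eta N,\qquad x_0=\lceil xN\rceil,\qquad W=T\log T .
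\]
With probability tending to $1$, both conclusions of Proposition~\ref{comp} hold and
$|X_{p,L}(x_0,s;T,W)-H(p,L)|\le\delta$. Here Proposition~\ref{speed} applies because, by
Lemma~\ref{clock}(ii), the clocks involved are within total variation distance
$O(N^{2-\kappa}\log N)$ of stationary ones.

These are countably many events. Every subsequence thus has a further subsequence along which,
a.s., each of them holds eventually. Fix such an outcome. By the Arzel\`a--Ascoli argument,
the functions $[\lambda^N_{tN}]^N(x)$ are relatively compact for uniform convergence on bounded
time intervals. Each limit $\omega$ is Lipschitz, starts from $\omega_0$ and has locally bounded
supports. By uniqueness, it suffices to show that $\omega$ is a solution.

Let $\varphi\ge\omega$ near $(t_1,x_1)$, with equality at that point and $t_1>0$. Take a rational
$L>\cE[\omega_{t_1}](x_1)$. Let $F_t$ equal $\varphi(t,\cdot)$ on $[x_1-\rho,x_1+\rho]$ and
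$\omega_t$ elsewhere. As $\rho\downarrow0$, $\cE[F_{t_1}](x_1)$ tends to $\cE[\omega_{t_1}](x_1)$.
So we can fix $\rho$ such that $F_t\ge\omega_t$ and $\cE[F_t](x)<L$ for $(t,x)$ near $(t_1,x_1)$.

Take a small rational $\delta$ and a rational $p\in[-1,1]$ within $\delta/2$ of
$\partial_x\varphi(t_1,x_1)$. Let $\eta$ be a sufficiently small rational, and let $(t,x)$ be a
rational point close to $(t_1-\eta,x_1)$. By \eqref{riem}, for large $N$ the function
\[
f=NF_t(\cdot/N)+N\,\bigl\|[\lambda^N_{tN}]^N-\omega_t\bigr\|\ \ge\ \lambda^N_{tN}
\]
satisfies \eqref{flat}. Proposition~\ref{comp} gives in the limit
\[
\omega_{t+\eta}(x)\le\varphi(t,x)+\eta\bigl(H(p,L)+\delta+C/\log(1/\delta)\bigr).
\]
Let $(t,x)\to(t_1-\eta,x_1)$, so that the left side tends to $\varphi(t_1,x_1)$. Then let
$\eta\to0$, $\delta\to0$ and $L\downarrow\cE[\omega_{t_1}](x_1)$, in this order. We obtain the
required inequality at a local maximum. Local minima are treated in the same way.
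This proves Theorem~\ref{th1}.

\subsection{Proof of Theorem~\ref{th2}}

Part (i) follows from Proposition~\ref{lift}(i) and the continuity of $H$.

Given the clocks, the process is a composition of updates, each of which preserves $w_N$.
Hence, first for finite active sets and then in the limit, we have for all $s$
\begin{equation}\label{dom}
\PP(\lambda^N_s=\mu\mid\text{clocks})\le w_N(\mu)/w_N(\lambda^N_0).
\end{equation}
If diagrams $\mu^N$ are supported in $[-CN,CN]$ and $[\mu^N]^N\to\omega$ uniformly, the hook
formula gives (see the Appendix)
\begin{equation}\label{hook}
\log w_N(\mu^N)=-\tfrac\beta2N^2\bigl(\Theta(\omega)-1+o(1)\bigr).
\end{equation}
There are only $e^{O(N)}$ diagrams with such a support. By Theorem~\ref{th1} and the bound on the
growth of supports, there are such diagrams with $[\mu^N]^N\to\omega_t$ and
$\PP(\lambda^N_{tN}=\mu^N)\ge e^{-CN}$. Now \eqref{dom} and \eqref{hook} give
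$\Theta(\omega_t)\le\Theta(\omega_0)$. By uniqueness we can restart the solution at any time,
and (ii) follows.

For (iii) we prove the following statement, which is used again below.

\medskip\noindent
$(*)$ \emph{Let $\kappa$ and $\zeta$ be as in Proposition~\ref{lift}. For each $\eta\in(0,1/4)$
there is $t_\eta$ such that $\PP(\|[\lambda^N_S]^N-\varOmega\|>3\eta)\to0$ uniformly in
$S\ge t_\eta N^\zeta$.}
\medskip

The measure $\frac12\varOmega''(y)\,dy$ is the arcsine law on $[-2,2]$. Therefore $\cE[\varOmega]$
is zero on $[-2,2]$ and negative outside.

For the lower bound, put $r=1-\eta$, $F=r\varOmega(\cdot/r)-\eta$ and $J_0=\{x:F(x)\ge|x|\}$.
This is a compact subinterval of $(-2r,2r)$, on which $|F'|<1$ and $\cE[F]=-\log r>0$. Every
profile lies above $|x|$, so the hypotheses of Proposition~\ref{lift}(ii) hold with $M=2$.
Since $F\ge\varOmega-(1+4/\pi)\eta$, the lower bound follows.

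For the upper bound, let $F-\eta$ be the convolution of $\varOmega$ with a centered Gaussian
density, so narrow that $\varOmega+\eta\le F\le\varOmega+2\eta$. Then $|F'|<1$ and $\cE[F]<0$
everywhere. There are at most $2^k$ diagrams of size $k$, and each has $(\dim\mu)^2\le k!$. Hence
\[
\sum_{|\mu|=k}w_N(\mu)\le\bigl(2(eN^2/k)^{\beta/2}\bigr)^k .
\]
By \eqref{dom} and \eqref{hook}, there is $C_1$ such that
$\PP(|\lambda^N_s|>C_1N^2\mid\text{clocks})\le e^{-N^2}$ for all $s$ and large $N$.
The number $u(x)$ of boxes of content $x$ in a diagram $\mu$ satisfies $u(x)(u(x)+|x|)\le|\mu|$,
and it decreases as $x$ moves away from $0$. Choose an integer
$M\ge\max\{2\sqrt{C_1},2C_1/\eta\}$. Apply the size bound at the beginning of a time interval of
length $O(N^\zeta)$, and at all rings of the three sites $0,\pm MN$ in that interval.
With probability tending to $1$, throughout the interval,
\[
[\lambda^N_s]^N\le|x|+M\ \text{ on }\R,\qquad[\lambda^N_s]^N\le|x|+\eta\le F\ \text{ off }[-M,M].
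\]
Proposition~\ref{lift}(ii) with $J_0=[-M,M]$ now completes the proof of $(*)$.

When $\kappa>2$ we can take $\zeta=1$. Then $(*)$ and Theorem~\ref{th1} give
$\|\omega_t-\varOmega\|\le3\eta$ for $t\ge t_\eta$. Using Theorem~\ref{th1} for $t\le t_\eta$ and
$(*)$ for $t\ge t_\eta$, we obtain (iii).

Finally, suppose that a given clock is silent during $(s,s']$ with probability $\varrho>0$. The
distance from $x$ to the nearest silent site has mean at most $1/\varrho$. Since paths are
$1$-Lipschitz, every process satisfies
\begin{equation}\label{silent}
\EE|h_{s'}(x)-h_s(x)|\le2/\varrho .
\end{equation}
For stationary clocks and $s'-s=S$ we have $\varrho=\EE(\tau-S)_+/m$. Summing over consecutive
intervals and using Proposition~\ref{speed}, we get $|H|\le2m/(S\,\EE(\tau-S)_+)$. For large $S$,
take a compactly supported density with mean $1$ that gives mass $1/(4S)$ to $[2S,2S+1]$.
Then $|H|\le8/S$. Together with (i), this proves (iv).

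\subsection{Proof of Theorem~\ref{th3}}

All moments of order $\kappa<\alpha$ are finite. So (ii) follows from $(*)$ with $\zeta=z+\eta/2$
and $\kappa$ close to $\alpha$.

For (i) and (iii), let $\varrho(s)$ be the probability that an ordinary clock, with pauses
$\tau_1,\tau_2,\dots$, is silent during $(s,2s]$. Then
\[
\varrho(s)\ge\PP(\tau>2s)\sum_{j\ge0}\PP(\tau_1+\dots+\tau_j\le s)
\ge\frac{s\,\PP(\tau>2s)}{\EE\min\{\tau,s\}} ,
\]
where the second inequality is Wald's identity for the truncated pauses. For $s\ge2$, therefore,
$1/\varrho(s)$ is $O(s^{\alpha-1})$, $O(\log s)$ or $O(1)$ according as $\alpha>1$, $\alpha=1$ or
$\alpha<1$. Sum \eqref{silent} over $s=S/2,S/4,\dots$; a bounded initial time interval contributes
$O(1)$. We find that $\EE|\lambda^N_S(x)-\lambda^N_0(x)|$ is $O(S^{\alpha-1})$, $O(\log^2S)$ or
$O(\log S)$, respectively. It is also always $O(S)$, by counting rings. All these bounds are uniform
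in $x$ and $N$. In the cases (i) and (iii) this gives $o(N)$ at $S=s_N$.

The resulting pointwise convergence in probability is uniform on compact sets by the Lipschitz
property. It is uniform on $\R$ because $\lambda(x)-|x|$ decreases away from $0$.
This proves Theorem~\ref{th3}.

\section{Technical details}

The reflection $h\mapsto-h$, $U\mapsto1-U$ replaces the rule $(a(v),b(v))$ by $(b(-v),a(-v))$ and a
field $V(f,x)$ by $-V(-f,x)$. It preserves \eqref{rule}, \eqref{db} and the notion of a field.
The arguments below are unaffected if we round upwards instead of downwards.
We therefore prove only one side of each two-sided statement.

\subsection{Proof of Proposition~\ref{comp}}

The path $h_s$ takes finitely many values. For each value that admits a function $f$ as in the
statement, choose one for which $f(x_0)$ is within $1$ of the infimum. It suffices to treat this
choice, with $2$ in place of $3$.

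Let $g$ be the reference process, $\ell(x)=x_0+p(x-x_0)$ and $I=\{|x-x_0|\le T/\delta\}$. Put
\[
D=h-g,\qquad\Psi=f-\ell+2+2c_*T\chi\bigl(\delta(\cdot-x_0)/T\bigr),\qquad Z=D-\Psi .
\]
Let $\mathcal A$ be the event that $f$ exists and that no active site of $h$ or $g$ rings more than
$c_*T/2$ times in $(s,s+T]$. On $\mathcal A$ we have $Z_s\le0$, and $Z\le0$ off $I$ during
$[s,s+T]$. By \eqref{flat} and \eqref{cut}, the field values $v$ of $h$ and $v'$ of $g$ at a site
$x\in I$ satisfy
\begin{equation}\label{vv}
v-v'\le C\delta+\cK Z(x).
\end{equation}

Set $\theta=\frac14\log(1/\delta)\ge1$, $R=\lceil e^{2\theta}\rceil$ and $Y=e^{\theta Z}$.
For $x\in I$ and $|r|\le R$,
\begin{equation}\label{osc}
|\Psi(x+r)-\Psi(x)|\le C\delta R\le Ce^{-2\theta}.
\end{equation}
We claim that at a ring of $x\in I$, on averaging over its mark,
\begin{equation}\label{lin}
\EE\,Y^{\mathrm{new}}(x)\le Y(x)+\sum_{r\ne0}k(r)Y(x+r),\qquad\sum_{r\neq0}k(r)\le C_0,
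\end{equation}
where $k\ge0$ is deterministic and $C_0$ \emph{does not depend on $\delta$}.

Let $\bar D$ be as in Lemma~\ref{one} and put $\bar Z=\bar D-\Psi(x)$. By \eqref{osc},
$e^{\theta\bar Z}\le Y(x)+CY(x-1)+CY(x+1)$. By Lemma~\ref{one}, it remains to bound
$e^{\theta(\bar Z+2)}(v-v')_+$ when $D(x\pm1)=\bar D$. In that case \eqref{vv} and \eqref{osc} give
\[
(v-v')_+\le Ce^{-2\theta}+\sum_{2\le|r|\le R}K(r)\bigl(D(x+r)-\bar D\bigr)_+
+\sum_{|r|>R}K(r)\bigl(Z(x+r)-\bar Z\bigr)_+ .
\]
Multiply this by $e^{\theta(\bar Z+2)}$. The first term contributes at most $CY(x+1)$. In the
first sum, $j=D(x+r)-\bar D$ is an \emph{even integer}, so $e^{2\theta}j_+\le2e^{\theta j}$. Its
$r$th term thus contributes at most $CK(r)Y(x+r)$. In the second sum we use $u_+\le e^{\theta u}$
and get $e^{2\theta}K(r)Y(x+r)$. These last coefficients add up to at most $2e^{2\theta}/R\le2$.
This proves \eqref{lin}.

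Let $y_t(x)=\EE[Y_t(x)1_{\mathcal A}\mid\text{clocks}]$. Given the clocks, $\mathcal A$ and $f$ are
independent of the marks after time $s$. So for $s\le t\le s+T$ we have $y_t\le1$ off $I$, and
\[
y_t(x)\le1+\sum_{\substack{u\in(s,t]\\ u\text{ a ring of }x}}\ \sum_{r\ne0}k(r)\,y_{u-}(x+r),
\qquad x\in I .
\]
Iteration terminates, since $I$ has finitely many rings. It bounds $y_{s+T}(x_0)$ by a sum over
time-ordered chains of rings, weighted by products of $k$. Lemma~\ref{clock}(i) with $q=1/(2C_0)$
gives
\[
\EE\,y_{s+T}(x_0)\le\sum_{j\ge0}(C_0q)^je^{C_qT}=2e^{C_qT}.
\]
Thus $\mathcal A\cap\{Z_{s+T}(x_0)>(C_q+1)T/\theta\}$ has probability at most $2e^{-T}$.
Since
\[
Z_{s+T}(x_0)=h_{s+T}(x_0)-f(x_0)-TX_{p,L}(x_0,s;T,W)-2,
\]
the proposition follows from \eqref{rings}.

\subsection{Proof of Proposition~\ref{speed}}

We may take $\kappa=2+\epsilon$ with $0<\epsilon\le1$. Put $\gamma=\epsilon/100$ and
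$X_T=X_{p,L}(T,T^{1+\gamma})$. All estimates are for large $T$ and are uniform in $(p,L)$.

\paragraph{Concentration.}
We show that there is a number $v_T$ with $|v_T|\le c_*$ and
\begin{equation}\label{conc}
\PP\bigl(|X_T-v_T|>1/\log T\bigr)\le T^{-\epsilon/2}.
\end{equation}
Divide $[0,T]$ into $k=\lceil T^\gamma\rceil$ equal intervals. In each, erase the rings of the last
$S=T^{1-2\gamma}$ time units. Erase each remaining piece entirely if some active site rings more than
$c_*T/(2k)$ times in it. Let $\Xi$ be the final height at $0$ after these erasures, so that
$|\Xi|\le c_*T$. By \eqref{contr} and \eqref{rings}, $|TX_T-\Xi|\le c_*kS$ outside an event of
probability at most $CT^2e^{-S}$.

Again by \eqref{contr}, changing the rings and marks of one piece changes $\Xi$ by at most
$2c_*T/k$. By Lemma~\ref{clock}(ii), the joint law of the $k$ pieces is within total variation
distance
\[
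CkT^{1+\gamma}S^{-1-\epsilon}\le CT^{6\gamma-\epsilon}
\]
of the product of their laws. Let $Tv_T$ be the mean of $\Xi$ under the product law. Under that law,
McDiarmid's bounded difference inequality \cite{McD} bounds the probability of $|\Xi-Tv_T|>uT$ by
$2\exp(-ku^2/(2c_*^2))$. Taking $u=1/(2\log T)$ gives \eqref{conc}.

\paragraph{Change of scale.}
We next show that
\begin{equation}\label{scale}
|v_{T'}-v_T|\le C/\log T,\qquad T^{1+\gamma/3}\le T'\le T^{1+\gamma}.
\end{equation}
Let $h$ be the reference process defining $X_{T'}$, let $W'=T'^{\,1+\gamma}$, and put
\[
f(x)=px+2c_*T'\chi(2x/W'),\qquad S_j=\sup(h_{jT}-f).
\]
By \eqref{cut}, $f+S_j$ satisfies \eqref{flat} everywhere with $\delta=T^{-\gamma}$. Apply
Proposition~\ref{comp} and \eqref{conc} at all times $jT\le T'-T$, and at all points of a grid of
mesh about $T/\log T$ in $[-W'/2,W'/2]$. There are at most $T^{4\gamma}$ such pairs, so all the
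estimates hold together with probability tending to $1$.

Between grid points we use the Lipschitz property. For $|x|>W'/2$ we have $h-f\le-c_*T'$ up to time
$T'$, with probability tending to $1$, by \eqref{rings}. With $u=v_T+C/\log T\ge-c_*$ we obtain
\[
S_0\le0,\qquad S_{j+1}\le\max\{S_j+Tu,\,-c_*T'\}.
\]
Hence $S_j\le jTu$ whenever $jT\le T'$. The last incomplete interval contributes $O(T)$. Thus
$X_{T'}\le v_T+C/\log T$ with probability tending to $1$. The lower bound is obtained in the same
way, and \eqref{conc} at scale $T'$ yields \eqref{scale}.

Since $(1+\gamma/3)^2\le1+\gamma$, every $T'\ge T^{1+\gamma/3}$ can be reached from $T$ by steps of
the kind allowed in \eqref{scale}. The errors decrease geometrically and add up to $O(1/\log T)$.
So $v_T$ converges to a limit $H(p,L)$, and $X_T\to H(p,L)$ in probability.

\paragraph{Properties of the limit.}
Let $|p'-p|\le\delta$ and $|L'-L|\le\delta$, and let $W$ be as in the proposition. Apply
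Proposition~\ref{comp}, with $f=p'x$ and with $f=p'x-2$, to the process defining $X_{p',L'}(T,W)$.
With probability tending to $1$,
\[
|X_{p',L'}(T,W)-X_T|\le C/\log(1/\delta).
\]
Taking $(p',L')=(p,L)$ and $\delta$ arbitrarily small proves convergence for general $W$.
The same estimate then shows that $H$ is uniformly continuous. Monotonicity in $L$ follows from the
remark after \eqref{contr}. For $p=\pm1$ the initial path has no peaks or valleys and never moves.
This proves Proposition~\ref{speed}.

\subsection{Proof of Proposition~\ref{lift}}

We first show that a straight interface rises at one scale, after a very long time. We then show
that this speed, however small, is essentially retained at all larger scales, apart from the
delay caused by long pauses.

Fix $\bar p\in(0,1)$, $L>0$ and $\zeta$ as in (ii), with $\zeta=1$ for the proof of (i). Choose
$\zeta_0<\zeta$ and $\epsilon\in(0,1]$ with $\zeta_0(\kappa-1)\ge1+\epsilon$, and put
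$\gamma=\min\{\epsilon/100,\zeta-\zeta_0\}$. Constants may now depend on these choices.
Throughout, $W$ is a sufficiently large integer, and
\[
A=W^{1-\gamma},\qquad d=W^{1-2\gamma},\qquad\sigma=W^{-\gamma/2}.
\]
Call $(W,T)$ \emph{good} if $W^{\zeta_0}\le T\le\exp(W^{7/6})$ and, for stationary clocks,
\[
\PP\bigl(T\,X_{p,L-\sigma}(T,W)<A\bigr)\le W^{-\epsilon/4}\qquad\text{for all }|p|\le\bar p+\sigma .
\]

Let $I=\{|x-x_0|\le W\}$ and let $\ell$ be affine with slope at most $\bar p+\sigma$ in absolute value.
A \emph{local process} is a process $g$ with field $L-\sigma+\cK g$ and active set $I$ that equals
$\rd\ell$ off $I$. Its state space $\mathcal S$ has at most $2^{2W+1}$ elements. For real functions
$f=\rd\ell+u$ with $u$ supported in $I$, define
\[
\Phi(f)=-\tfrac12\langle L-\sigma+\cK_0\rd\ell,u\rangle-\tfrac14\langle u,\cK_0u\rangle,
\]
where $\langle\cdot,\cdot\rangle$ is the usual pairing on $\Z$. Turning a valley $x$ of
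$\xi\in\mathcal S$ into a peak lowers $\Phi$ by
$L-\sigma+\cK_0\xi(x)-\log2=L-\sigma+\cK\xi(x)$. By \eqref{db}, each update is reversible for the
probability $\pi\propto e^{-\beta\Phi}$ on $\mathcal S$. The operator $-\cK_0$ is symmetric and
nonnegative. Hence $\Phi$ is convex, and
\begin{equation}\label{cvx}
\Phi(f_2)-\Phi(f_1)\ge\tfrac12\langle L-\sigma+\cK_0f_1,\,f_1-f_2\rangle .
\end{equation}
If $u$ is $2$-Lipschitz and supported in $I$, then $\sum_x|\Delta_ru(x)|\le CW\min\{r,W\}$, and so
\begin{equation}\label{l1}
\sum_x|\cK_0u(x)|\le CW\log W .
\end{equation}

\begin{lemma}\label{floor}
Let $\phi=\ell+y\,(1-\chi((\cdot-x_0)/W))$ with $0\le y\le2A$. For either kind of clocks, the local
process started from $\rd\phi$ stays above $\phi-W^{2/3}$ for a time $\exp(W^{7/6})$ with
probability at least $1-e^{-W}$. The function $\ell$ may depend on the history up to the starting time.
\end{lemma}
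\begin{proof}
For large $W$, $\phi$ is $1$-Lipschitz, and $L-\sigma+\cK_0\phi\ge L/2$ by \eqref{cut}.
Let $\xi\in\mathcal S$ with $u=\rd\phi-\xi\ge0$. By \eqref{cvx} and \eqref{l1},
\[
\Phi(\xi)-\Phi(\rd\phi)\ge\tfrac12\langle L-\sigma+\cK_0\phi,u\rangle
+\tfrac12\langle\rd\phi-\phi,\cK_0u\rangle\ge\tfrac L4\sum_xu(x)-CW\log W .
\]
If $\xi<\phi-W^{2/3}$ somewhere, this is at least $cW^{4/3}$, since $u$ is $2$-Lipschitz.

Cancel all flips that would take the process above $\rd\phi$. By \eqref{contr} this can only lower
the process. The modified updates are reversible for $\pi$ restricted to $\{\xi\le\rd\phi\}$.
Given the clocks and the past, the probability of being at $\xi$ after any given ring is therefore
at most $\pi(\xi)/\pi(\rd\phi)$. Sum over the offending states and over the rings, whose expected
number is at most $CW\exp(W^{7/6})$. The result is at most
$CW2^{2W}\exp(W^{7/6}-c\beta W^{4/3})\le e^{-W}$.
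\end{proof}

\begin{lemma}\label{start}
The pair $(W,\exp(W^{7/6}))$ is good.
\end{lemma}
\begin{proof}
We use canonical paths \cite{JS}, chosen by convexity. For $\xi,\xi'\in\mathcal S$ put
\[
\xi_j=\rd{\xi+\tfrac j{5W}(\xi'-\xi)},\qquad0\le j\le5W .
\]
Consecutive terms differ by at most $2$ at each site. Join $\xi_j$ to $\xi_{j+1}$ by single flips,
descending to their minimum and then ascending. This joins $\xi$ to $\xi'$ by $O(W^2)$ flips.
Every intermediate state $f_1$ is within uniform distance $4$ of a convex combination $f_2$ of $\xi$
and $\xi'$. By \eqref{cvx}, by \eqref{l1} for $f_1-\rd\ell$, and by convexity,
\[
\Phi(f_1)\le\max\{\Phi(\xi),\Phi(\xi')\}+CW\log W .
\]
A flip towards a state of larger weight has probability at least $a(0)=b(0)>0$.

Let $Q_x$ be the update operator at $x$, and let $|\cdot|_\pi$ be the norm of $L^2(\pi)$. Apply the
Cauchy--Schwarz inequality along these routes and sum over the at most $4^{2W+1}$ pairs $\xi,\xi'$.
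For $G$ of mean zero we get
\begin{equation}\label{poin}
|G|_\pi^2\le e^{CW\log W}\sum_{x\in I}|(1-Q_x)^{1/2}G|_\pi^2 .
\end{equation}

Each $Q_x$ is self-adjoint with spectrum in $[0,1]$, because $a+b\le1$. Let $x_1,\dots,x_k$ be a
sequence containing every site of $I$. Put $G_0=G$, $G_i=Q_{x_i}G_{i-1}$ and
$\Gamma=|G_0|_\pi^2-|G_k|_\pi^2$. Then
\[
\Gamma\ge\sum_i|(1-Q_{x_i})^{1/2}G_{i-1}|_\pi^2\ge\sum_i|G_i-G_{i-1}|_\pi^2 .
\]
Hence $|(1-Q_{x_i})^{1/2}G|_\pi\le(1+\sqrt k)\sqrt\Gamma$ for every $i$. If $k$ is at most a fixed
power of $W$, then \eqref{poin} gives $|G_k|_\pi^2\le(1-e^{-CW\log W})|G|_\pi^2$.

Divide time into rounds of length $S=W^{1+2/(\kappa-1)}$. A stationary clock is silent in a round
with probability $\EE(\tau-S)_+/m\le CW^{-2}$. By \eqref{rings}, with probability at least $1-C/W$
a round updates every site of $I$ and has at most $CWS$ rings. By Markov's inequality, with
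probability at least $1-C/W$, at least half of the rounds before $T=\exp(W^{7/6})$ are of this kind.

Also $\min\pi\ge\exp(-CW^2\log W)$ by \eqref{l1}. Apply the contraction to the density of the law
minus $1$. From any initial state, the law at time $T$ is within total variation distance $C/W$ of
$\pi$. We may therefore compare the start $\rd\ell$ with the start $\rd\phi$ of Lemma~\ref{floor},
where $y=2A$. This gives $\PP(TX_{p,L-\sigma}(T,W)<A)\le C/W+e^{-W}\le W^{-\epsilon/4}$.
\end{proof}

The next lemma uses local processes to push up an arbitrary process $h$ with field $V$.
Let $J$ be a finite interval whose $W$-neighborhood is active for $h$. Let $f$ be deterministic,
with $h-f$ bounded, and suppose that on the $2W$-neighborhood of $J$
\begin{equation}\label{adm}
|f(x+1)-f(x)|\le\bar p+\sigma,\qquad|\Delta_1f(x)|\le\frac d{10W^2},\qquad
V(f,x)\ge L-\frac\sigma2 .
\end{equation}
Choose a grid of at most $C(1+|J|/d)$ points of $J$, such that each point of $J$ is within $d$ of the
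grid. Fix $s$ and $T\le\exp(W^{7/6})$. Call an index $j\in\{0,\dots,n-1\}$ \emph{bad} if, for some
grid point $x_0$,
\[
T\,X_{p,L-\sigma}(x_0,s+jT;T,W)<A,\qquad\text{where }p=f(x_0+1)-f(x_0).
\]

\begin{lemma}\label{push}
Let $\bar y\ge0$. Outside an event of probability at most $n|J|e^{-W}$ the following holds.
If $h_s\ge f$, if $h\ge f+\bar y$ off $J$ during $[s,s+nT]$, and if at most two indices are bad, then
\[
h_{s+nT}\ge f+\min\{\bar y,(n-2)(A-5d)\}-2d .
\]
\end{lemma}
\begin{proof}
Put $y_j=\min\{\bar y,\inf(h_{s+jT}-f)\}$. It suffices to prove that $y_{j+1}\ge y_j-d$ for every
$j$, and that $y_{j+1}\ge\min\{\bar y,y_j+A-5d\}$ if $j$ is not bad. We work on the time interval
$[s+jT,s+(j+1)T]$, and write $f_j=f+y_j$.

For $x_0\in J$, let $\ell_1$ be the affine function agreeing with $f_j$ at $x_0$ and $x_0+1$.
By \eqref{adm}, $|f_j-\ell_1|\le d/5$ on $I=\{|x-x_0|\le W\}$, and $|f_j-\ell_1|\le d$ for
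$|x-x_0|\le2W$. Let $g$ be a local process on $I$ with the slope of $\ell_1$, such that
$g\le\ell_1-2d$ off $I$ and initially $g\le h$ on $I$. We claim that
\begin{equation}\label{claim}
g\le h\text{ on $I$, up to and including the first time at which $h\ge f_j-d$ fails.}
\end{equation}

Consider a ring of $x\in I$ just before which $h\ge f_j-d$ everywhere and $g\le h$ on $I$.
Then $g\le h$ within distance $2W$ of $x_0$. Moreover, $Z=(h-g)-(f_j-\ell_1)$ is at least $-d$
everywhere. By Lemma~\ref{one} we need only compare the fields when $g=h$ at $x\pm1$. In that case
\[
\Delta_rZ(x)-\Delta_1Z(x)\ge
\begin{cases}-\Delta_rf(x)+\Delta_1f(x)\ge-(r^2+1)d/(10W^2),&r\le W,\\-2d,&r>W.\end{cases}
\]
So $\cK Z(x)\ge-3d/W$. The field of $h$ minus that of $g$ is
\[
V(f,x)-L+\sigma+\cK Z(x)\ge\sigma/2-3d/W\ge0 .
\]
This proves \eqref{claim}.

First, for each $x_0\in J$, let $g$ start from $\rd\phi$, where
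$\phi=\ell_1-2d+\frac32d\,(1-\chi((\cdot-x_0)/W))$. Note that $\phi\le f_j$ on $I$. By
Lemma~\ref{floor}, outside an event of probability $|J|e^{-W}$ each of these processes satisfies
\[
g(x_0)\ge f_j(x_0)-d/2-W^{2/3}\ge f_j(x_0)-d
\]
throughout the interval. A first failure of $h\ge f_j-d$ would have to occur at a site $x_0\in J$,
contradicting \eqref{claim} for that site. So there is no failure, and $y_{j+1}\ge y_j-d$.

Next, for a grid point $x_0$, let $g$ be the reference process at $(x_0,s+jT)$. Shift it vertically by
an even integer so that it starts below $\ell_1-2d$, with $g(x_0)\ge f_j(x_0)-2d-2$. If $j$ is not
bad, \eqref{claim} gives $h_{s+(j+1)T}(x_0)\ge f_j(x_0)+A-2d-2$. Since $h-f$ is $2$-Lipschitz on $J$,
we get $h_{s+(j+1)T}\ge f_j+A-5d$ on $J$. Off $J$ we use the hypothesis.
\end{proof}

\begin{lemma}\label{ind}
Let $(W,T)$ be good. Put $W'=\lceil W^{1+2\gamma}\rceil$, $A'=W'^{\,1-\gamma}$,
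$n=\lceil(1+10W^{-\gamma})A'/A\rceil$ and $T'=\max\{nT,W'^{\,\zeta_0}\}$. Then $(W',T')$ is good.
\end{lemma}
\begin{proof}
We have $W^\gamma\le A'/A\le n\le2W^{2\gamma}$, so $T'\le\exp(W'^{\,7/6})$. Let
$\sigma'=W'^{\,-\gamma/2}=o(\sigma)$ and $|p|\le\bar p+\sigma'$, and let $h$ be the process defining
$X_{p,L-\sigma'}(T',W')$. By Lemma~\ref{floor} at scale $W'$ with $y=0$, we have
$h\ge px-W'^{\,2/3}$ up to time $T'$, except with probability $e^{-W'}$. Apply Lemma~\ref{push} with
\[
f=px-W'^{\,2/3}-2A'\chi(2x/W'),\quad J=[-W'/2,W'/2],\quad\bar y=2A',\quad s=T'-nT .
\]
The term containing $\chi$ changes the slope and the field by $O(W^{-\gamma})=o(\sigma)$, and
$|\Delta_1f|\le CW^{-1-3\gamma}$. So \eqref{adm} holds. If at most two indices are bad, we obtain
\[
h_{T'}(0)\ge\min\{2A',(n-2)(A-5d)\}-2d-W'^{\,2/3}\ge A' .
\]

A given index is bad with probability at most $CW^{4\gamma-\epsilon/4}$. This event depends only on
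the rings and marks of $O(W')$ sites during the corresponding time interval. Among three bad indices,
two have time intervals separated by at least $T\ge W^{\zeta_0}$. By Lemma~\ref{clock}(ii), the
probability of three bad indices is at most
\[
Cn^2\bigl(W^{8\gamma-\epsilon/2}+W'W^{-1-\epsilon}\bigr)\le CW^{12\gamma-\epsilon/2}
=o(W'^{\,-\epsilon/4}).
\]
The other exceptional probabilities are exponentially small in $W$.
\end{proof}

Starting from Lemma~\ref{start} and iterating Lemma~\ref{ind}, we obtain good pairs $(W_k,T_k)$.
With $A_k=W_k^{1-\gamma}$, they satisfy
\[
\frac{T_k}{A_k}\le\frac{T_{k+1}}{A_{k+1}}\le
\max\Bigl\{(1+11W_k^{-\gamma})\frac{T_k}{A_k},\ W_{k+1}^{\zeta-1}\Bigr\}.
\]
Since $\sum_kW_k^{-\gamma}<\infty$, it follows that
\begin{equation}\label{TA}
A_k\le T_k\le CA_kW_k^{\zeta-1}.
\end{equation}

For (i) we have $\zeta=1$. Then $W_k/T_k\to\infty$ and $W_k\le T_k^2$. For $|p|\le\bar p$, goodness
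and monotonicity in the field give $X_{p,L}(T_k,W_k)\ge A_k/T_k\ge1/C$ with probability tending
to $1$. Proposition~\ref{speed} yields $H(p,L)>0$. Negative $L$ is treated symmetrically.

For (ii), choose $\bar p$ and $L$ so that $|F'|<\bar p$ and $\cE[F]>L$ on a compact neighborhood of
$J_0$. Given a large $N$, let $(W,T)=(W_k,T_k)$, where $W_{k+2}\le N<W_{k+3}$. Thus
$W^{1+4\gamma}\le N\le W^{1+7\gamma}$. Apply Lemma~\ref{push} to $\lambda^N$ with
\[
f=NF(\cdot/N)-MN,\quad J=NJ_0\cap\Z,\quad\bar y=MN,\quad n=\lceil2MN/A\rceil+2,\quad s=S-nT .
\]
Condition \eqref{adm} follows from \eqref{riem} and $|\Delta_1f|\le C/N$. By \eqref{TA},
$nT\le t_0N^\zeta$ for some $t_0$, and then $S\ge2t_0N^\zeta$ implies $s\ge T$.

At most $CW^{17\gamma}$ reference processes are involved. By goodness and Lemma~\ref{clock}(ii), each
fails to rise by $A$ with probability at most $W^{-\epsilon/4}+CW^{-\epsilon}$, although the clocks
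are now ordinary. So, with probability tending to $1$ uniformly in $S$, no index is bad. The lemma
gives $\lambda^N_S\ge NF(\cdot/N)-2d$ on $\Z$, and $d=o(N)$. This proves Proposition~\ref{lift}.

\subsection*{Remark}

The restriction-induction chain itself is not covered by our theorems. It conserves the number of
boxes, and its rates per site are unbounded. Its evolution nevertheless has the form \eqref{pde}, at
least formally. The equation in \cite{Ho19} for the Stieltjes transform $G$ of the transition measure
can be written as $m\,\partial_t\log G=\partial_z(z-G-1/G)$. Taking boundary values, without
justifying this step, gives
\[
m\,\partial_t\omega_t=\frac4\pi\cos\Bigl(\frac\pi2\partial_x\omega_t\Bigr)\sinh\cE[\omega_t],
\]
which has the form of the current proposed in \cite{ZDS}. We know no such formula for the heat-bath
or Metropolis rule.

We have not treated pausing times with a finite variance but no higher moment at the time scale $N$.
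Nor have we identified the evolution at the time scale $N^{1/(\alpha-1)}$ for $1<\alpha<2$.
We expect the latter to be random.

\subsection*{Appendix}

\paragraph{The field and the transition measure}
The transition measure $\mathfrak m_\lambda$ has Stieltjes transform
$\prod_{y\in\Z}(z-y)^{-\Delta_1\lambda(y)}$, since $\Delta_1\lambda$ is $1$ at valleys, $-1$ at peaks
and $0$ elsewhere. By Kerov's formula \cite{Ke}, its mass at a valley $x$ is
$\dim\mu/(|\mu|\dim\lambda)$, with $\mu$ as in \eqref{field}. Taking the residue at $x$ gives
\[
V_N(\lambda,x)=\log N-\sum_{r\ge1}\bigl(\Delta_1\lambda(x+r)+\Delta_1\lambda(x-r)\bigr)\log r .
\]
Put $u(r)=\Delta_r\lambda(x)-\Delta_1\lambda(x)-(r-N)_+$. The right side equals
$-\sum_{r\ge1}(u(r+1)-2u(r)+u(r-1))\log r$. Since $u(1)=0$ and $u$ is eventually constant, summation
by parts turns it into $\sum_{r\ge2}K(r)u(r)$. This is \eqref{VN}. The expression does not involve
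the height at $x$, so it holds for $\mu$ as well. Two integrations by parts give in the same way
$\cE[\omega](x)=-\frac12\int\log|x-y|\,\omega''(y)\,dy$ for $\varOmega$, its dilations and its Gaussian
convolutions.

\paragraph{Hook products}
The hook formula reads $w_N(\mu)=\prod_{\square\in\mu}(N/\mathrm{hook}(\square))^\beta$. Boxes
correspond to pairs consisting of an ascending unit step of the profile and a later descending one,
and the hook length is the distance between the two. Thus
$2N^{-2}\sum_\square\log(\mathrm{hook}(\square)/N)$ is a discretization of $\Theta([\mu]^N)-1$, as in
\cite{VK,LS}. Under the assumptions of \eqref{hook}, the slopes are bounded and converge weakly,
the integration is confined to a fixed square, and the discretized logarithmic kernels converge in
$L^2$ on that square. This proves \eqref{hook}.

\paragraph{Proof of Lemma~\ref{clock}}
(i) The renewal measure $\nu=\sum_{j\ge1}\psi^{*j}$ has no atoms, and
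$\nu((v,v+\eta])\to\eta/m$ as $v\to\infty$ by Blackwell's theorem. Its distribution function is
therefore uniformly continuous. So for large $C_q$,
\[
\sup_{v\ge0}\int_{(v,\infty)}e^{-C_q(u-v)}\,\nu(du)\le q,
\]
and the same bound holds for $du/m$.

The expectation in question is an integral over $s=u_0<u_1<\dots<u_k\le s+T$. If $x_i$ has occurred
before in the sequence, most recently as $x_{i'}$, then $u_i$ is integrated against $\nu$ translated
by $u_{i'}$. Otherwise it is integrated against $\nu$ for ordinary clocks, and against $du/m$ for
stationary ones. Insert the factor $e^{C_qT}\prod_ie^{-C_q(u_i-u_{i-1})}\ge1$, and integrate in the
order $u_k,\dots,u_1$. Each integration contributes at most $q$.

(ii) The first assertion is the classical coupling estimate for spread-out renewal processes
\cite[Chapter~III]{Li}. If $\EE\tau^\kappa<\infty$, the ordinary and stationary processes can be
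coupled so as to coincide after a time that has a finite moment of order $\kappa-1$. For the second
assertion, the first ring after $s$ comes later than $s+S/2$ with probability
$\EE(\tau-S/2)_+/m\le CS^{1-\kappa}$. Otherwise, apply the first assertion to the ordinary clock that
starts at this ring.

\end{document}
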